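# Level sets and graphs of sparse stochastic wavelet expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a periodic random function be built from wavelet components whose scales $a$ and positions form a Poisson process with intensity proportional to $a^{-\zeta}$, and whose heights are centred normal variables with standard deviation proportional to $a^{-H}$. We ask how large the set is on which the function takes a given value. Suppose that $H,\zeta>0$, that $H+\zeta<1$, and that the wavelet is Lipschitz and decreases rapidly together with its derivative. We show that, almost surely, the level set at almost every value in the range has Hausdorff dimension
$$d=\Big(\sqrt{(1-H)(1-\zeta)}-\sqrt{H\zeta}\Big)^2,$$
and that the graph has Hausdorff dimension $1+d$. This is strictly below the known Besov bound. We also treat general laws for the heights, at Poisson or dyadic positions, provided that the expansion is sparse, the heights decay at a power rate, and their logarithmic histogram converges. In this setting $d=\sup_{p>0}(1-s(p))_+(1-ps(p))_+$, where $s(p)$ is the critical Besov index of the coefficients. The packing dimensions are also determined.

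## 1. Introduction

### 1.1. Background

Abramovich, Sapatinas & Silverman (2000) proposed a model for spatially inhomogeneous curves on the circle $\mathbb T=\mathbb R/\mathbb Z$. To a fixed smooth function $f_0$ they add terms $\omega a^{1/2}\psi(a(t-b))$. The pairs $(a,b)$ form a Poisson process on $[a_0,\infty)\times\mathbb T$ with intensity proportional to $a^{-\zeta}$, and the coefficients $\omega$ are independent centred normal variables with variance proportional to $a^{-\delta}$. We call this the *normal model* and put $H=(\delta-1)/2$, so that a component at scale $a$ has height of order $a^{-H}$.

For $0\le\zeta\le1$ and a sufficiently regular wavelet, they found that the critical smoothness in the Besov spaces $B^s_{p,q}$, $p\ge1$, is $H+\zeta/p$. Wolpert, Clyde & Tu (2011) and Bochkina (2013) obtained Besov results for other laws. Pointwise regularity has been studied for lacunary wavelet series by Jaffard (2000), for random wavelet series by Aubry & Jaffard (2002), and for sums of random pulses by Saës & Seuret (2020).

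The geometry of the graph is less well understood. For fractional Brownian motion of index $H$, the graph and the level sets have dimensions $2-H$ and $1-H$ (Kahane, 1985). For wavelet series, the closest earlier work is that of Roueff (2001, 2003). He proved that a continuous function in $B^s_{1,\infty}$, $0<s\le1$, has a graph of Hausdorff dimension at most $2-s$. This bound is sharp over the space (see also Carvalho & Caetano, 2012). He also gave lower bounds for random series, and classes of series for which upper and lower bounds agree.

Related results concern pulse-sum graphs (Demichel & Falconer, 2007), series built from Gibbs measures (Jin, 2010), and level sets of fractional Sobolev functions and of Gaussian wavelet series (De Lellis, Chang & Mayboroda, 2026). We know of no earlier determination of the Hausdorff dimensions when sparse components are placed independently at every scale.

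### 1.2. Crossing a level

How often does a realization of the normal model cross a given level? When $H+\zeta<1$, the Besov bound suggests that a typical level set has dimension $1-H-\zeta$. We show that, for $H,\zeta>0$, its dimension is instead
$$d=\Big(\sqrt{(1-H)(1-\zeta)}-\sqrt{H\zeta}\Big)^2. \tag{1}$$
Thus $d+H+\zeta+2\sqrt{dH\zeta}=1$, or equivalently
$$\arcsin\sqrt d+\arcsin\sqrt H+\arcsin\sqrt\zeta=\pi/2. \tag{2}$$

The loss comes from a competition between scales. The dimension is carried by points that lie under infinitely many components. If the successive scales of these components are close together, such points are rare. If they are far apart, the point must lie extremely close to a crossing of a partial sum, and it can be covered economically. The best compromise is for the logarithms of the scales to grow geometrically, with ratio $1+\sqrt{\zeta/(Hd)}$.

### 1.3. Sparse models

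Let $f_0$ be a fixed Lipschitz function on $\mathbb T$. Let $\psi$ be a Lipschitz function on $\mathbb R$ that takes both signs and satisfies $|\psi(x)|+|\psi'(x)|=O(|x|^{-M})$, almost everywhere, for every $M$. No orthogonality is required.

A *component* is a triple $\xi=(a,b,w)$ with scale $a\ge2$, centre $b\in\mathbb T$ and height $w\ne0$. Given a random set $S$ of components, let $S_j$ consist of those in *octave* $j$, that is, with $2^j\le a<2^{j+1}$. Define
$$g_\xi(t)=w\sum_{k\in\mathbb Z}\psi(a(t-b+k)),\qquad F_j=\sum_{\xi\in S_j}g_\xi,\qquad f=f_0+\sum_{j\ge1}F_j, \tag{3}$$
and write $f_m=f_0+F_1+\dots+F_m$. We allow two mechanisms for $S$.

- In the *Poisson model*, $S$ is a Poisson process with intensity of the form $\nu(da,dw)\,db$.
- In the *dyadic model*, the variables $w_{jk}$, $0\le k<2^j$, are independent with laws depending only on $j$, and $S$ consists of the triples $(2^j,2^{-j}k,w_{jk})$ with $w_{jk}\ne0$.

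Let $X_j(\alpha)$ be the number of components in $S_j$ with $|w|\ge2^{-\alpha j}$, and let $n_j(\alpha)=EX_j(\alpha)$. We assume the following, for some $z,\gamma\in(0,1)$.

**(A1)** $E|S_j|=O(2^{(1-z)j})$.

**(A2)** $\sum_jn_j(\gamma)<\infty$.

**(A3)** The limit $\rho(\alpha)=\lim_j j^{-1}\log_2\max\{1,n_j(\alpha)\}$ exists for each $\alpha\in(0,1)$.

The function $\rho$ is a cumulative form of the logarithmic histogram of Aubry & Jaffard (2002). It is nondecreasing, vanishes on $(0,\gamma]$, and is at most $1-z$.

## 2. Dimensions of the graph and the level sets

Let $G$ be the graph of $f$, and let $L_y=\{t:f(t)=y\}$. We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. Put
$$\Delta(\alpha,\eta)=\Big(\sqrt{\eta(1-\alpha)}-\sqrt{\alpha(1-\eta)}\Big)_+^2,$$
and define
$$d=\sup_{0<\alpha<1}\Delta(\alpha,\rho(\alpha)),\qquad D=\sup_{0<\alpha<1}\Big(1-\frac{\alpha}{\rho(\alpha)}\Big)_+, \tag{4}$$
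where terms with $\rho(\alpha)=0$ are zero. For $p>0$, the critical Besov index of the coefficients is
$$s(p)=\sup\Big\{s:\ \sum_{\xi\in S_j}|w|^p=O(2^{(1-sp)j})\Big\}. \tag{5}$$

**Theorem 1.** *Let $f$ follow the Poisson or the dyadic model, with $f_0$ and $\psi$ as in Section 1.3, and assume (A1)–(A3). With probability one, the series (3) converges uniformly and the following statements hold.*

*(i) $\dim_HG=1+d$ and $\dim_PG=1+D$.*

*(ii) $\dim_HL_y=d$ and $\dim_PL_y=D$ for Lebesgue almost every $y\in[\min f,\max f]$.*

*(iii) $d=\sup_{p>0}\,(1-s(p))_+\,(1-p\,s(p))_+$.*

*Moreover, for each fixed $y$, the bounds $\dim_HL_y\ge d$ and $\dim_PL_y\ge D$ hold almost surely on the event $\{\min f<y<\max f\}$.*

**Corollary 1.** *Let $H>0$ and $0<\zeta\le1$, with $f_0$ and $\psi$ as in Section 1.3. Consider either the normal model, or the lacunary series in which $w_{jk}=2^{-Hj}$ with probability $2^{-\zeta j}$ and $w_{jk}=0$ otherwise. If $H+\zeta<1$, Theorem 1 holds with $d$ given by (1) and $D=1-H/(1-\zeta)$. In particular,*
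$$0<d<1-H-\zeta<D.$$
*If $H+\zeta\ge1$, it holds with $d=D=0$.*

In both cases of the corollary, $E|S_j|$ has order $2^{(1-\zeta)j}$. So does $n_j(\alpha)$ for $\alpha\ge H$, while $n_j(\alpha)$ is summable for $\alpha<H$. Hence (A1)–(A3) hold with $\rho(\alpha)=(1-\zeta)\mathbf 1\{\alpha\ge H\}$, and the corollary follows from the theorem.

*Proof of Theorem 1.* We begin with some estimates used throughout. The letter $C$ denotes a constant that may change from line to line. In pathwise bounds it may depend on the realization, but not on the octave or the position.

For either notion of dimension, the horizontal sections of a bounded planar set $G$ satisfy
$$\dim L_y\le(\dim G-1)_+\quad\text{for almost every }y. \tag{6}$$
For $\dim_H$, see Mattila (1995, Theorem 7.7). For $\dim_P$, suppose that a set meets $O(2^{\beta m})$ dyadic squares of side $2^{-m}$. The number of these squares at height $y$ then has integral $O(2^{(\beta-1)m})$, and the Borel–Cantelli lemma gives (6) for upper box dimension. The packing case follows because $\dim_P$ is the infimum, over countable covers, of the supremum of the upper box dimensions of the pieces (Falconer, 2003, Chapter 3).

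In both models the octaves are independent. Let $I$ be an arc with $|I|\ge2^{1-j}$. The number of components of $S_j$ with centre in $I$ and height in a given set is Poisson or binomial. Its mean lies between $|I|/2$ and $2|I|$ times the corresponding mean for the whole circle. Also, the intensity of ordered pairs of distinct components is at most the product of the individual intensities.

For $\xi$ in octave $j$ we have $|g_\xi|\le C_0|w|$ and $|g_\xi'|\le C_02^j|w|$, with $C_0$ depending only on $\psi$. At distance at least $R2^{-j}$ from $b$, where $R\ge1$, rapid decrease gives $|g_\xi|+|g'_\xi|\le C_M2^jR^{-M}|w|$ for every $M$. By a diagonal argument we can therefore choose $R_j\ge1$, with $R_j\to\infty$ and $R_j=2^{o(j)}$, such that
$$|g_\xi(t)|+|g_\xi'(t)|\le e_j|w|\quad\text{when }|t-b|\ge R_j2^{-j}, \tag{7}$$
where $e_j=O(2^{-Mj})$ for every $M$. We call the closed arcs about $b$ of radii $R_j2^{-j}$ and $2R_j2^{-j}$ the *core* and the *zone* of $\xi$.

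Fix an integer $M_*>1/z$. Call octave $j$ *regular* if $|S_j|\le2^j$, all its heights satisfy $|w|\le2^{-\gamma j}$, and no point lies in $M_*$ of its zones. The probability $\pi_j$ that octave $j$ is not regular satisfies
$$\pi_j\le C2^{-zj}+n_j(\gamma)+2^j(CR_j2^{-zj})^{M_*}.$$
This is summable, so almost surely all but finitely many octaves are regular.

Let $W_j(t)$ be the maximum of $2^{-j}$ and the values $|w|$ of the components of $S_j$ whose zones contain $t$. By (7) and regularity, almost surely, for all $j$ and $t$ and all $|u-t|\le2^{-j}$,
$$|F_j(t)|\le CW_j(t),\qquad |F_j(u)-F_j(t)|\le C2^jW_j(t)|u-t|,\qquad W_j(t)\le C2^{-\gamma j}. \tag{8}$$
It follows that (3) converges uniformly, and that $f_m$ is $2^m$-Lipschitz for all large $m$. If $Q$ is a dyadic arc of length $2^{-m}$ with left endpoint $t_Q$, then (8) also gives
$$|f(t)-f_m(t_Q)|\le C\sum_{j\ge1}\min(1,2^{j-m})W_j(t),\qquad t\in Q. \tag{9}$$
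The terms with $j>m/\gamma$ contribute at most $C2^{-m}$.

Finally, let $\varepsilon$ be the reciprocal of a large integer, and put $\mathcal A=\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$. Let $U_{j,\alpha}$ be the union of the zones of the components counted by $X_j(\alpha)$. Let $\alpha_j(t)$ be the least $\alpha\in\mathcal A$ with $t\in U_{j,\alpha}$, and put $\alpha_j(t)=1$ if there is none. Almost surely,
$$W_j(t)\le C2^{-(\alpha_j(t)-\varepsilon)j},\qquad X_j(\alpha)\le C2^{(\rho(\alpha)+\varepsilon)j}\quad(\alpha\in\mathcal A). \tag{10}$$
The first bound follows from the definitions and (8). The second follows from Markov's inequality and the Borel–Cantelli lemma.

### 2.1. Upper bound: Hausdorff dimension

Fix $\sigma$ with $d<\sigma<1$. Write $\alpha=\sin^2A$, $\sigma=\sin^2B$ and $\rho(\alpha)=\sin^2\Theta$, with angles in $[0,\pi/2]$. Then $\Delta(\alpha,\rho(\alpha))=\sin^2((\Theta-A)_+)$. Hence $A+B>\Theta$, and so $\cos(A+B)<\cos\Theta$. For each $\alpha\in\mathcal A$ we can therefore choose $c(\alpha)\in(0,1-\rho(\alpha))$ with
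$$\sqrt{\alpha\sigma}+\sqrt{c(\alpha)}>\sqrt{(1-\alpha)(1-\sigma)}. \tag{11}$$

For a dyadic arc $Q$ of length $2^{-m}$, define
$$Z(Q)=\sum_{j\le m}\max\{jc(\alpha):\ \alpha\in\mathcal A,\ Q\cap U_{j,\alpha}\ne\emptyset\},$$
with $\max\emptyset=0$. This measures the rarity of the configuration of components above $Q$. For $j\le m$, the arc $Q$ meets $U_{j,\alpha}$ with probability at most $CR_j2^{-j}n_j(\alpha)$. Independence of the octaves gives, uniformly in $Q$ and $m$,
$$E2^{Z(Q)}\le\prod_{j\ge1}\Big(1+C\sum_{\alpha\in\mathcal A}R_j2^{(c(\alpha)-1)j}n_j(\alpha)\Big)<\infty. \tag{12}$$

Above $Q$, place the rectangle
$$T_Q=Q\times[f_m(t_Q)-\tau_Q,\ f_m(t_Q)+\tau_Q],\qquad \tau_Q=2^{Z(Q)-(1-\sigma-2\varepsilon/\gamma)m}.$$
It can be covered by at most $3\cdot2^m\tau_Q$ squares of side $2^{-m}$. By (12), the expected number of squares needed for all arcs of length $2^{-m}$ is $O(2^{(1+\sigma+2\varepsilon/\gamma)m})$. Consequently, the set of points that belong to infinitely many $T_Q$ almost surely has Hausdorff dimension at most $1+\sigma+2\varepsilon/\gamma$. We show that this set contains the whole graph.

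Fix $t$, and put $h(j)=\alpha_j(t)j$ and $k(j)=(1-\alpha_j(t))j$. These are the height and slope exponents of octave $j$ at $t$. Call a pair $(m,h)$ *admissible* if $h\le m$ and
$$\max\{h(j),\,m-k(j)\}\ge h\quad\text{for every }j.$$
For such a pair, let $Q$ be the dyadic arc of length $2^{-m}$ containing $t$. By (9) and (10),
$$|f(t)-f_m(t_Q)|\le Cm2^{\varepsilon m/\gamma}2^{-h}.$$
It therefore suffices to find admissible pairs, with $m$ arbitrarily large, for which
$$Z(Q)+h\ge(1-\sigma)m-1. \tag{13}$$

If $\alpha_j(t)<1$ for only finitely many $j$, take $h=m-\max_jk(j)$ with $m$ large.

Otherwise, list the octaves with $\alpha_j(t)<1$ in order of nondecreasing $h(j)$. This is possible because, for these octaves, both $h(j)$ and $k(j)$ are at least $\varepsilon j$. Retain the first entry, and each entry for which $k(j)$ exceeds all earlier values. We obtain an infinite sequence $x_1,x_2,\dots$ of distinct octaves. For each $n$, every octave $j$, listed or not, satisfies either $k(j)\le k(x_n)$ or $h(j)\ge h(x_{n+1})$. Hence
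$$h=h(x_{n+1}),\qquad m=\lceil k(x_n)+h(x_{n+1})\rceil$$
form an admissible pair.

For $i\le n$ we have $x_i=k(x_i)+h(x_i)\le m$, so that
$$Z(Q)\ge\sum_{i\le n}c(\alpha_{x_i}(t))\,x_i.$$
By (11) and Lemma 1 in the Appendix, $Z(Q)+\sigma h>(1-\sigma)k(x_n)$ for infinitely many $n$. Adding $(1-\sigma)h$ to both sides gives (13).

Letting $\varepsilon\downarrow0$ and $\sigma\downarrow d$ along sequences, we conclude that $\dim_HG\le1+d$ almost surely.

### 2.2. Upper bound: packing dimension

We use (9) to sum the oscillations of $f$ over the dyadic arcs of length $2^{-m}$. Let $Y_{j,\alpha}$ be the number of these arcs that meet $U_{j,\alpha}$. One zone meets at most $CR_j\max(1,2^{m-j})$ arcs. Since $(1-D)\rho(\alpha)\le\alpha$, (10) gives
$$\min(1,2^{j-m})Y_{j,\alpha}\le\min\{2^m,\,C2^{(\rho(\alpha)+2\varepsilon)j}\}\le C2^{Dm+(\alpha+2\varepsilon)j}.$$

Classify the arcs by the least value of $\alpha_j(t)$ on them. By (10), the arcs of class $\alpha\in\mathcal A$ receive a total contribution of at most $C2^{Dm+3\varepsilon j}$ from octave $j$. Those of class $1$ receive at most $C2^{\varepsilon j}$. Summing over $j\le m/\gamma$ and adding the remaining terms of (9), we obtain
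$$\sum_Q\operatorname{osc}_Qf\le Cm2^{(D+3\varepsilon/\gamma)m}.$$
The graph is covered by at most $\sum_Q(2+2^m\operatorname{osc}_Qf)$ squares of side $2^{-m}$. Its upper box dimension, and hence its packing dimension, is therefore at most $1+D$ almost surely.

### 2.3. Lower bounds

Fix a level $y$. We construct a Cantor set in $L_y$, using the intermediate value theorem to obtain many crossings at a fine scale from one crossing at a coarse scale. Optimizing over geometrically growing exponents is a device familiar from uniform Diophantine approximation (Bugeaud & Liao, 2016).

*Choice of components.* If $\rho(\alpha')\le\alpha'$ for all $\alpha'$, then $d=D=0$ and there is nothing to prove. Otherwise fix $\alpha'$ with $\rho(\alpha')>\alpha'$, and put
$$\alpha=\inf\{\beta:\rho(\beta)\ge\rho(\alpha')\},\qquad \eta=\lim_{\beta\downarrow\alpha}\rho(\beta).$$
Then $0<\alpha\le\alpha'<\rho(\alpha')\le\eta<1$. For small $\epsilon>0$ we have $\rho(\alpha-\epsilon)<\rho(\alpha+\epsilon)$, and so
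$$n_j(\alpha+\epsilon)-n_j(\alpha-\epsilon)=2^{\rho(\alpha+\epsilon)j+o(j)}.$$
Let $\epsilon$ tend to zero sufficiently slowly with $j$. This yields numbers $v_j<V_j$, both of the form $2^{-\alpha j+o(j)}$, such that the expected number of components of $S_j$ with $v_j\le|w|<V_j$ is $n_j^*=2^{\eta j+o(j)}$. Call these components *suitable*.

Put $c_0=\frac14\min(\max\psi,-\min\psi)$. In every sufficiently high octave, $g_\xi$ takes, within its core, a value above $3c_0|w|$ and a value below $-3c_0|w|$.

*Choice of scales.* Take $\theta>1$ such that
$$\kappa=\eta-\alpha-\frac{1-\eta}{\theta-1}>0.$$
For a large integer $J$, set $j_0=J$, $j_1=\lceil2J/(\eta-\alpha)\rceil$ and $j_{n+1}=\lceil\theta j_n\rceil$ for $n\ge1$. Put $\Lambda_0=2^J$ and $\Lambda_n=2C_02^{j_n}V_{j_n}$ for $n\ge1$. For $n\ge0$, define
$$\ell_n=\frac{c_0v_{j_{n+1}}}{\Lambda_n},\qquad r_{n+1}=\frac{6j_{n+1}}{n^*_{j_{n+1}}},\qquad K_n=\Big\lfloor\frac{\ell_n}{r_{n+1}}\Big\rfloor,\qquad N_n=\prod_{i<n}K_i.$$
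For $n\ge1$,
$$\ell_n=2^{-(1-\alpha+\alpha\theta)j_n+o(j_n)},\qquad r_n=2^{-\eta j_n+o(j_n)},\qquad K_n=2^{(\theta-1)\kappa j_n+o(j_n)}. \tag{14}$$
For fixed large $J$, it follows that $N_n=2^{\kappa j_n+o(j_n)}$ as $n\to\infty$.

By (14), the choice of $j_1$ and the decay of $e_j$, the following hold for all $n\ge0$ once $J$ is large:
$$K_n\ge1,\qquad \Lambda_{n+1}\ge2\Lambda_n+2,\qquad \ell_{n+1}\le R_{j_{n+1}}2^{-j_{n+1}}<\frac{r_{n+1}}6, \tag{15}$$
$$\sum_{j>j_n}2^je_j\le\min(1,\,c_0v_{j_{n+1}}). \tag{16}$$

*The construction.* Each *window* of generation $n$ will be an arc $[t,t+\ell_n]$, determined by the octaves up to $j_n$, such that $f_{j_n}(t)=y$ and $f_{j_n}$ is $\Lambda_n$-Lipschitz on the arc. In particular, $|f_{j_n}-y|\le c_0v_{j_{n+1}}$ throughout the window.

Let $B_J$ be the event that $f_J$ takes the value $y$ and is $2^J$-Lipschitz. On $B_J$, start with one window of generation zero, at the first solution of $f_J(t)=y$.

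In each window of generation $n$, mark $K_n$ consecutive *cells* of length $r_{n+1}$. Call a cell *good* if all three of the following conditions hold.

(a) All the octaves in $(j_n,j_{n+1}]$ are regular.

(b) The middle third of the cell contains the centre of a suitable component of octave $j_{n+1}$. Let $\xi$ be the leftmost such component.

(c) The zone of $\xi$ meets the zone of no other component from the octaves in $(j_n,j_{n+1}]$.

By (15), the zone of $\xi$ lies in the interior of the cell. On this zone, (7) and (16) show that $f_{j_{n+1}}-f_{j_n}-g_\xi$ is $1$-Lipschitz and has modulus at most $c_0v_{j_{n+1}}$. Hence $|f_{j_{n+1}}-y-g_\xi|\le2c_0|w|$ there, so $f_{j_{n+1}}-y$ changes sign in the core of $\xi$.

Let $t'$ be its leftmost zero in the core. By (15), the arc $[t',t'+\ell_{n+1}]$ lies in the zone. The Lipschitz constant of $f_{j_{n+1}}$ on it is at most $\Lambda_n+\Lambda_{n+1}/2+1\le\Lambda_{n+1}$. These arcs, one for each good cell, are the windows of generation $n+1$.

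*Survival.* Condition on the octaves up to $j_n$, and consider one cell. The mean number of suitable centres in its middle third lies between $j_{n+1}$ and $4j_{n+1}$. Thus (b) fails with probability at most $e^{-j_{n+1}}$.

For large $J$, zones of octave $j>J$ have radius at most $2^{-(1-z/2)j}$. By independence and (A1), an octave $j$ with $j_n<j<j_{n+1}$ violates (c) with probability at most $C2^{-zj/2}$. For $j=j_{n+1}$, counting pairs of distinct components gives the bound $Cj2^{-zj/2}$. The cell therefore fails to be good with conditional probability at most
$$p_n=\sum_{j_n<j\le j_{n+1}}\big(\pi_j+e^{-j}+Cj2^{-zj/2}\big).$$

On $B_J$, let $M_n$ be the number of windows of generation $n$ divided by $N_n$. Then $1=M_0\ge M_1\ge\cdots\ge0$, and the conditional expectation of $M_n-M_{n+1}$ is at most $p_n$. No independence between cells is needed for this. Hence
$$P\big(B_J\cap\{\lim M_n=0\}\big)\le\sum_np_n\longrightarrow0\quad\text{as }J\to\infty.$$
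On $\{\min f<y<\max f\}$, the event $B_J$ almost surely occurs for all large $J$, by (8). So, almost surely on this event, the construction has $\lim M_n>0$ for some $J$.

*Dimension of the limit set.* Fix such a $J$. Place mass $1/N_n$ at the left endpoint of each window of generation $n$, and let $\mu$ be a weak subsequential limit of these measures. Then $\mu\ne0$. For each $n$, it is carried by the disjoint windows of generation $n$ and gives each of them mass at most $1/N_n$. By uniform convergence, it is carried by $L_y$.

Let $0<\beta<\kappa/(1-\alpha+\alpha\theta)$. Then $\beta<1$, and $1/N_n\le\ell_n^\beta$ for large $n$. An arc $I$ of length $u\in[\ell_{n+1},\ell_n)$ meets at most $u/r_{n+1}+2$ cells of length $r_{n+1}$. Since $K_nr_{n+1}\ge\ell_n/2$,
$$\mu(I)\le\frac{2u}{\ell_nN_n}+\frac2{N_{n+1}}\le2u\ell_n^{\beta-1}+2\ell_{n+1}^\beta\le4u^\beta.$$
The mass distribution principle (Falconer, 2003, Chapter 4) gives $\dim_HL_y\ge\beta$.

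Also, every arc of length $r_n$ has mass at most $3/N_n$. Every set of positive outer $\mu$-measure therefore has upper box dimension at least $\kappa/\eta$, and any countable cover of $L_y$ contains such a set. We conclude that
$$\dim_HL_y\ge\frac{\kappa}{1+\alpha(\theta-1)},\qquad \dim_PL_y\ge\frac\kappa\eta. \tag{17}$$

Write $\Delta=\Delta(\alpha,\eta)>0$. Squaring the relation $\sqrt\Delta+\sqrt{\alpha(1-\eta)}=\sqrt{\eta(1-\alpha)}$ gives
$$\eta-\alpha=\Delta+2\sqrt{\Delta\alpha(1-\eta)}.$$
With $\theta=1+\sqrt{(1-\eta)/(\alpha\Delta)}$, we get $\kappa=\Delta\{1+\alpha(\theta-1)\}$. The first bound in (17) is then $\Delta$, which is at least $\Delta(\alpha',\rho(\alpha'))$. As $\theta\to\infty$, the second bound tends to $1-\alpha/\eta\ge1-\alpha'/\rho(\alpha')$. Taking countably many $\alpha'$ and $\theta$ proves the final assertion of the theorem.

The construction is jointly measurable in $y$ and $S$. By Fubini's theorem, almost surely the lower bounds hold for almost every $y\in[\min f,\max f]$. Together with (6) and Sections 2.1 and 2.2, this proves (ii).

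If $f$ is not constant, (i) now follows from (6) and $\dim G\ge1$. In general, apply the same argument to $f(t)+\cos2\pi t$. Its graph is a bi-Lipschitz image of $G$, and at least one of the two functions is not constant. This proves (i).

### 2.4. The formula in terms of Besov indices

Put $\Phi_p(s)=(1-s)_+(1-ps)_+$, a continuous nonincreasing function of $s$. For $0<\alpha<1$ and $0\le\eta<1$,
$$\Phi_p\Big(\alpha+\frac{1-\eta}p\Big)=\Big(1-\alpha-\frac{1-\eta}p\Big)_+(\eta-p\alpha)_+. \tag{18}$$
If $\eta\le\alpha$, this vanishes for all $p$. If $\eta>\alpha$, then on the interval where it is positive it equals
$$\eta(1-\alpha)+\alpha(1-\eta)-p\alpha(1-\alpha)-\eta(1-\eta)/p.$$
The maximum is attained inside that interval, at $p^2=\eta(1-\eta)/\{\alpha(1-\alpha)\}$. In both cases, the supremum of (18) over $p$ is $\Delta(\alpha,\eta)$.

Split the sum in (5) according to the thresholds $2^{-\alpha j}$, $\alpha\in\mathcal A$. By (10) and regularity,
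$$\sum_{\xi\in S_j}|w|^p\le C\sum_{\alpha\in\mathcal A}2^{\{\rho(\alpha)+\varepsilon-p(\alpha-\varepsilon)\}j}+C2^{\{1-p(1-\varepsilon)\}j}.$$
Letting $\varepsilon\downarrow0$, we find that almost surely, for all $p$,
$$s(p)\ge\min\Big\{1,\ \inf_{0<\alpha<1}\Big(\alpha+\frac{1-\rho(\alpha)}p\Big)\Big\}.$$
Hence $\sup_p\Phi_p(s(p))\le d$.

Conversely, suppose that $\rho(\alpha)>0$. The variance of $X_j(\alpha)$ is at most its mean, so Chebyshev's inequality and the Borel–Cantelli lemma give $X_j(\alpha)\ge n_j(\alpha)/2$ for all large $j$. Then $s(p)\le\alpha+(1-\rho(\alpha))/p$ for all $p$, and so $\sup_p\Phi_p(s(p))\ge\Delta(\alpha,\rho(\alpha))$. Taking countably many $\alpha$ proves (iii), and with it the theorem. ∎

## 3. Concluding remarks

In the normal model, a little sparsity has a large effect on the level sets. For $H=1/2$ and $0<\zeta<1/2$, formula (1) reads $d=\frac12-\sqrt{\zeta(1-\zeta)}$. At $\zeta=0.1$ the Hausdorff dimension is $0.2$, while the Besov bound is $0.4$ and the packing dimension is $4/9$. When $H+\zeta>1$, we have $E\sum_\xi|w|<\infty$, so $f$ has bounded variation and almost every level set is finite.

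For $H+\zeta<1$, the supremum in part (iii) is attained at $p=\sqrt{\zeta(1-\zeta)/\{H(1-H)\}}$. The relevant Besov index thus varies with the parameters, and it has $p<1$ when $\zeta<H$. By contrast, the upper bound for the packing dimension uses only the classical count of oscillations (compare Jaffard, 1998).

Heavy tails need not change the answer. Suppose that $H,\zeta>0$ and $H+\zeta<1$, and replace the normal law by Student's law with $q>(1-\zeta)/H$ degrees of freedom. Then (A1)–(A3) hold with $\rho(\alpha)=(1-\zeta-q(H-\alpha)_+)_+$. With $\eta=\rho(\alpha)$, expression (18) vanishes for $p>q$, and it is largest at $\alpha=H$ for $p\le q$. So (1) still holds.

Part (ii) cannot be extended to every level. If $\psi$ has compact support and $f_0=0$, then in the normal model with $\zeta>0$ a fixed point is covered by no component with positive probability. The zero set then has positive expected Lebesgue measure. We have not described the exceptional levels, and we have not treated dense expansions such as the case $\zeta=0$, where the construction of Section 2.3 cannot isolate components.

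## Appendix: An inequality for sequences of scales

The following lemma was used in Section 2.1. It shows that neither irregular spacing of the scales nor a mixture of heights can improve on the geometric construction of Section 2.3.

**Lemma 1.** *Let $\mathcal A\subset(0,1)$ be finite, let $0<\sigma<1$, and let $c:\mathcal A\to(0,\infty)$ satisfy (11). For arbitrary sequences $x_n>0$ and $\alpha_n\in\mathcal A$, put $Z_n=\sum_{i\le n}c(\alpha_i)x_i$. Then*
$$Z_n+\sigma\alpha_{n+1}x_{n+1}>(1-\sigma)(1-\alpha_n)x_n$$
*for infinitely many $n$.*

*Proof.* Suppose that the inequality fails for all large $n$. For $n\ge2$, put $u_n=Z_{n-1}/(\alpha_nx_n)>0$. Then $Z_n=(\alpha_nu_n+c(\alpha_n))x_n$ and $\alpha_{n+1}x_{n+1}=Z_n/u_{n+1}$. For large $n$ we therefore have
$$(\alpha_nu_n+c(\alpha_n))\Big(1+\frac\sigma{u_{n+1}}\Big)\le(1-\sigma)(1-\alpha_n). \tag{19}$$
By the Cauchy–Schwarz inequality, (11) and the finiteness of $\mathcal A$, there is a $\lambda>1$ such that, for all $n\ge2$,
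$$(\alpha_nu_n+c(\alpha_n))\Big(1+\frac\sigma{u_n}\Big)\ge\Big(\sqrt{\alpha_n\sigma}+\sqrt{c(\alpha_n)}\Big)^2\ge\lambda(1-\sigma)(1-\alpha_n). \tag{20}$$
Dividing (19) by (20) gives $1+\sigma/u_{n+1}\le\lambda^{-1}(1+\sigma/u_n)$ for all large $n$. Hence $1+\sigma/u_n\to0$, which is impossible. ∎
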